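\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}

\DeclareMathOperator{\signrank}{signrk}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\eq}{eq}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\tp}{tp}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Free}{\mathrm{Free}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}

\title{Sign-Rank, Margin, and Forbidden Patterns:\\ A Gy\'arf\'as--Sumner Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which forbidden patterns force a concept class to have a simple representation by halfspaces? Blondal, Hatami, Hatami, Lalov, and Tretiak showed that forbidding a matching and its complement bounds the sign-rank. We prove a structure theorem for arbitrary forests. A sign matrix that avoids a forest, the complement of a forest, and a threshold pattern is computed by a bounded number of equality queries. Its sign-rank and inverse margin are therefore bounded.

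This gives two complete classifications of finite sets of forbidden submatrices. Such a set bounds sign-rank in terms of Littlestone dimension if and only if it contains a forest and the complement of a forest. It bounds the inverse margin, the $\gamma_2$-norm, or the randomized communication complexity if and only if it also contains a threshold pattern. In particular, a family of bounded Littlestone dimension defined by finitely many forbidden patterns has either bounded or polynomially growing sign-rank.

We prove the corresponding classification for forbidden induced subgraphs, where there are nine obstructions. We also show that, when thresholds are allowed, a tree on ten vertices and its complement no longer bound the sign-rank.
\end{abstract}

\section{Introduction}

A concept class may be simple for a local reason, because it omits a small pattern. It may also be simple for a global reason, because it embeds into halfspaces of low dimension or large margin. In this paper we determine when the first kind of simplicity forces the second. The answer is complete for margin, and it is complete for sign-rank among classes of bounded Littlestone dimension. Throughout, we identify a concept class with its sign matrix.

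\paragraph{Sign-rank and margin.}
A representation of $A\in\{\pm1\}^{X\times Y}$ consists of unit vectors $u_x,v_y$ with $A(x,y)\langle u_x,v_y\rangle>0$ for all $x,y$. The \emph{sign-rank} $\signrank(A)$ is the least dimension of a representation. The \emph{margin} $\mar(A)$ is the supremum of $\min_{x,y}|\langle u_x,v_y\rangle|$ over representations of any dimension. The norm $\gamma_2(A)$ is the infimum of $\max_{x,y}\|u_x\|\|v_y\|$ over exact factorizations $A(x,y)=\langle u_x,v_y\rangle$ by arbitrary vectors, so $\mar(A)\ge 1/\gamma_2(A)$.

\paragraph{Equality queries.}
An \emph{equality set} is a set $\{(x,y):f(x)=g(y)\}$, where $f$ and $g$ are arbitrary maps into a common set. Let $\eq(A)$ be the least $q$ for which $A(x,y)$ is a function of the membership of $(x,y)$ in $q$ equality sets. A bound on this parameter is a strong conclusion, since
\begin{equation}\label{eq:chain}
\signrank(A)\le 4^{\eq(A)}\qquad\text{and}\qquad \mar(A)^{-1}\le\gamma_2(A)\le 3^{\eq(A)}.
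\end{equation}
These inequalities are known \cite{HHPTZ,HH24}, and we recall their proof in Section~\ref{sec:prelim}.

\paragraph{Forbidden patterns.}
A matrix \emph{avoids} $P$ if none of its submatrices equals $P$ after permuting rows and columns. For a set $\cF$ of sign matrices, $\Free(\cF)$ is the family of finite sign matrices that avoid every member of $\cF$. Three kinds of finite patterns will matter. We call $P$
\begin{itemize}
\item a \emph{forest} if its $+1$ entries form an acyclic bipartite graph;
\item a \emph{co-forest} if $-P$ is a forest;
\item a \emph{threshold pattern} if the sets of $+1$ entries of its rows form a chain under inclusion.
\end{itemize}
A family of matrices has bounded Littlestone dimension exactly when all its members avoid some fixed threshold pattern.

\paragraph{Connection to star number and eluder dimension.}
Bounded star number amounts to avoiding a matching and its negation. Bounded eluder dimension amounts to avoiding a threshold pattern as well \cite{LKFS}. Answering a question of Li, Kamath, Foster, and Srebro \cite{LKFS}, Blondal, Hatami, Hatami, Lalov, and Tretiak \cite{BHHLT} deduced from a theorem of Atminas \cite{Atminas} that either condition bounds the sign-rank. Their other main example, the projective plane, avoids the $2\times2$ all-ones matrix and yet has polynomial sign-rank \cite{AMY}. We ask where the boundary between these two behaviours lies.

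\subsection{Our results}

\subsubsection{Three unavoidable patterns.}
Our main result allows the two matchings in the description of eluder dimension to be replaced by arbitrary forests.

\begin{theorem}[Forests and thresholds control equality queries]\label{thm:main}
For every forest $P$, co-forest $Q$, and threshold pattern $H$, there is a $q$ such that every $A\in\Free(\{P,Q,H\})$ satisfies $\eq(A)\le q$. In particular,
\[
\signrank(A)\le4^q\qquad\text{and}\qquad\mar(A)\ge3^{-q}.
\]
\end{theorem}

Equivalently, a matrix of sufficiently large sign-rank or $\gamma_2$-norm contains all forests, all co-forests, or all threshold patterns of a given size.

\subsubsection{The classification of finite sets of forbidden patterns.}
The Gy\'arf\'as--Sumner conjecture \cite{Gyarfas,Sumner} asserts that finitely many forbidden induced subgraphs bound the chromatic number in terms of the clique number exactly when one of them is a forest. We obtain the analogous statement for sign-rank and Littlestone dimension.

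\begin{theorem}[Dichotomy for sign-rank]\label{thm:signrank}
Let $\cF$ be a finite set of sign matrices.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $\cF$ contains a forest and a co-forest, then there is a function $f$ with $\signrank(A)\le f(\Ldim(A))$ for all $A\in\Free(\cF)$.
\item Otherwise, for all large $N$, the family $\Free(\cF)$ contains an $N\times N$ matrix whose Littlestone dimension is $O(1)$ and whose sign-rank and inverse margin are $N^{\Omega(1)}$.
\end{enumerate}
\end{theorem}

For margin, no assumption on the Littlestone dimension is needed.

\begin{theorem}[Classification for margin]\label{thm:margin}
For a finite set $\cF$ of sign matrices, the following are equivalent.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $\cF$ contains a forest, a co-forest, and a threshold pattern.
\item $\eq$ is bounded on $\Free(\cF)$.
\item The $\gamma_2$-norm is bounded on $\Free(\cF)$.
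\item The margin is bounded away from zero on $\Free(\cF)$.
\item The public-coin randomized communication complexity is bounded on $\Free(\cF)$.
\item Both sign-rank and Littlestone dimension are bounded on $\Free(\cF)$.
\end{enumerate}
\end{theorem}

Condition (a) can be checked in polynomial time. For general families of matrices, (e) does not imply (b) \cite{HHH,HWZ}. Linial, Mendelson, Schechtman, and Shraibman asked whether large margin forces bounded sign-rank (see \cite[Open Problem~1.3]{GHIS}). Theorem~\ref{thm:margin} shows that it does for every family defined by finitely many forbidden patterns.

\subsubsection{Forbidden induced subgraphs.}
Our proof works for arbitrary graphs. For a graph $G$, let $\eq(G)$ be the parameter of its signed adjacency matrix. A \emph{homogeneous copy} of a sign matrix $P$ in $G$ is a pair of disjoint vertex sets, each a clique or an independent set, whose adjacency pattern is $P$.

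Consider the graphs formed by two such sets. The pattern may be a forest, a co-forest, or a threshold pattern, and zero, one, or two of the sets may be cliques. This defines nine classes of graphs, which we call the \emph{basic classes}.

\begin{theorem}[Nine obstructions]\label{thm:graphs}
Let $\cF$ be a finite set of graphs, and let $\mathcal G$ be the class of finite graphs with no induced subgraph in $\cF$. Then $\eq$ is bounded on $\mathcal G$ if and only if $\cF$ meets all nine basic classes. Each of the conditions \textnormal{(c)--(f)} of Theorem~\ref{thm:margin}, applied to the adjacency matrices of $\mathcal G$, is equivalent to this.
\end{theorem}

The implicit graph conjecture fails for general hereditary classes \cite{HH22}. It holds, with a large gap, for the following ones.

\begin{corollary}\label{cor:implicit}
Let $\mathcal G$ be defined by finitely many forbidden induced subgraphs and have bounded Littlestone dimension. Then either $\mathcal G$ has adjacency labels of $O(\log n)$ bits, or it has $2^{n^{1+\Omega(1)}}$ graphs on $n$ vertices.
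\end{corollary}

\subsubsection{Thresholds cannot be dropped.}
The star number theorem of \cite{BHHLT} forbids two matchings and no threshold pattern. One might hope that it has a common generalization with Theorem~\ref{thm:main}, in which any forest and any co-forest bound the sign-rank. This is false. Let $S$ be the tree made of three paths of length three with a common endpoint, viewed as a sign matrix.

\begin{proposition}\label{prop:spider}
There are $N\times N$ matrices in $\Free(\{S,-S\})$ with sign-rank $\Omega(N^{1/3}/\log N)$.
\end{proposition}

\subsection{Technical overview of Theorem~\ref{thm:main}}

\paragraph{Growing a tree from one entry.}
Suppose that no bounded number of equality queries suffices. By compactness, a suitable limit of the matrices has two entries with opposite signs that no equality query distinguishes. Given an entry $(a,b)$, we grow a tree in which every edge is a copy of $(a,b)$. Littlestone's standard optimal algorithm lets us choose each child so that its relation to all earlier nodes is predicted by its parent. When there are no long thresholds, the sign between two nodes then depends only on their distance and their sides.

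\paragraph{Long distances.}
Iterating the prediction along a path gives a sequence of hypotheses. Each change of hypothesis moves it into a class of smaller Littlestone dimension, so the sequence stabilizes. The final hypothesis $h$ is determined by $a$ alone and also by $b$ alone.

\paragraph{A forest or an equality query.}
Suppose that the sign at some distance differs from its long-distance value. Taking the largest such distance as the new edge length produces any tree or its complement. Otherwise the entry $(a,b)$ equals $h(a)$. An equality query certifies that both players hold $h$, and this contradicts the choice of the two entries.

\subsection{Related work}

\paragraph{Forbidden patterns and equality queries.}
The closest earlier results treat particular forests. Harms, Wild, and Zamaraev \cite{HWZ} obtained constant-cost equality protocols for bipartite graphs that exclude a threshold pattern and a single graph that is both a forest and a co-forest. Ossona de Mendez, Pilipczuk, and Siebertz \cite{OPS} decomposed the graphs that exclude a threshold pattern, a path, and its bipartite complement. Harms and Zamaraev \cite{HZ} extended this approach to subdivided stars, in order to handle matrices of sign-rank three and unit disk graphs. The last two works use the Gy\'arf\'as path argument, which our proof does not need. For quantitative results on the three patterns of eluder dimension, see \cite{LKFS,SST}.

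\paragraph{Induced forests.}
Kierstead and Penrice \cite{KP} proved that excluding an induced tree and a biclique subgraph bounds the degeneracy. Theorem~\ref{thm:main} can be read as a dense counterpart of their result. Scott, Seymour, and Spirkl \cite{SSS} showed that avoiding a forest and its negation forces a monochromatic rectangle of constant density. By Proposition~\ref{prop:spider}, their conclusion cannot be upgraded to bounded sign-rank. The use of graphs of large girth to show that forests are necessary is standard; see Allen \cite{Allen}.

\paragraph{Stability theory.}
Our method borrows from model theory. Lemmas~\ref{lem:predict} and~\ref{lem:rules}(b) are forms of the definability of types and the symmetry lemma for stable formulas. Lemma~\ref{lem:stabilize} is a Cantor--Bendixson rank argument; see \cite{Pillay} for all three. The alternative between equality structure and a tree-like incidence geometry is inspired by the work of Hrushovski and Pillay on weak normality and pseudoplanes \cite{HP}. We prove the versions of these tools that we use.

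\subsection{Concluding remarks and open problems}

\paragraph{Topological lower bounds do not detect the dichotomy.}
The matrices in Theorem~\ref{thm:signrank}(ii) have, up to negation, no $2\times2$ all-ones submatrix. This is the only property used by the learner of \cite{BHHLT} for projective planes. Hence they have list replicability number at most $3$ and $\mathbb Z_2$-index at most $5$.

\paragraph{How large is $q$?}
Our proof uses compactness and gives no explicit value of $q$.

\begin{problem}
Fix a forest and a co-forest. Among matrices avoiding both, is sign-rank bounded by a polynomial in the threshold dimension?
\end{problem}

\paragraph{Sign-rank in the presence of thresholds.}
Our results decide whether sign-rank is bounded on $\Free(\cF)$, except when $\cF$ contains a forest and a co-forest but no threshold pattern. Both outcomes occur in this case, by \cite{BHHLT} and Proposition~\ref{prop:spider}.

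\begin{problem}
Does avoiding a path and its negation bound the sign-rank?
\end{problem}

\section{Preliminaries}\label{sec:prelim}

\subsection{Littlestone dimension and stability}

The \emph{Littlestone dimension} of $\cH\subseteq\{\pm1\}^X$ is the largest depth of a complete binary decision tree, querying points of $X$, in which every branch is consistent with a member of $\cH$. We set $\Ldim(\varnothing)=-1$. For a matrix, $\Ldim$ refers to its set of rows.

Suppose that $\cH$ is nonempty and has finite dimension. For each $x$, at most one of the classes $\{h\in\cH:h(x)=1\}$ and $\{h\in\cH:h(x)=-1\}$ has full dimension. So there is a function $\theta\colon X\to\{\pm1\}$ with
\begin{equation}\label{eq:soa}
\Ldim\{h\in\cH:h(x)\ne\theta(x)\}<\Ldim(\cH)\qquad\text{for all }x\in X.
\end{equation}
This is the prediction of the standard optimal algorithm \cite{Littlestone}.

A \emph{ladder} of length $t$ in $\psi\colon X\times Y\to\{\pm1\}$ consists of $x_1,\dots,x_t$ and $y_1,\dots,y_t$ such that $\psi(x_i,y_j)=1$ exactly when $i\le j$. The threshold patterns are precisely the submatrices of ladders. We call $\psi$ \emph{stable} if its ladders have bounded length. Stability is preserved by negation and by transposition.

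\begin{fact}[Shelah, Hodges; see \cite{ALMM}]\label{fact:hodges}
The maximum length of a ladder in $\psi$, the Littlestone dimension of its rows, and the Littlestone dimension of its columns are each bounded by a function of any one of them.
\end{fact}

\subsection{Sign-rank and margin}

We first verify \eqref{eq:chain} by induction on $q=\eq(A)$. For $q=0$ the matrix is constant. Otherwise, $A$ equals $A_1$ on an equality set $\{f(x)=g(y)\}$ and $A_0$ off it, where $\eq(A_0),\eq(A_1)<q$ and $f,g$ are real-valued. If $B_i$ has the sign pattern $A_i$, then $B_1(x,y)+K(f(x)-g(y))^2B_0(x,y)$ has the sign pattern $A$ for large $K$. Its rank is at most $\operatorname{rank}B_1+3\operatorname{rank}B_0$. The indicators of the equality set and its complement have $\gamma_2$-norm at most $1$ and $2$. Since $\gamma_2$ is submultiplicative under entrywise products, $\gamma_2(A)\le\gamma_2(A_1)+2\gamma_2(A_0)$.

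The following results are used only in Section~\ref{sec:class}.

\begin{fact}\label{fact:known}\leavevmode
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item At most $2^{O(rN\log N)}$ sign matrices of size $N\times N$ have sign-rank at most $r$ \cite{AMY}.
\item Every $N\times N$ sign matrix satisfies $\signrank(A)=O(\mar(A)^{-2}\log N)$ \cite{BES}.
\item The margin of the ladder of length $t$ tends to zero as $t\to\infty$ \cite{FSSS}.
\item A family of sign matrices has bounded public-coin randomized communication complexity if and only if its margin is bounded away from zero \cite{LS}.
\end{enumerate}
\end{fact}

\subsection{The compactness framework}

Let $V$ be an infinite set, regarded as a structure in which \emph{every} relation and function on $V$ has a name. We use an $\omega$-saturated elementary extension $V^*\supseteq V$ \cite[Chapter~5]{CK}. Each relation or function on $V$ extends to $V^*$, and we keep the same symbol for it. The same goes for maps from $V^k$ to a finite set. We need only two properties.
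\begin{itemize}
\item (Transfer) A first-order sentence holds in $V$ if and only if it holds in $V^*$.
\item (Saturation) Consider any family of first-order conditions on a finite tuple, with parameters from a fixed finite subset of $V^*$. If every finite subfamily can be satisfied in $V^*$, then so can the whole family.
\end{itemize}
The \emph{type} $\tp(a_1,\dots,a_k)$ of a tuple from $V^*$ is the family of all $E\subseteq V^k$ whose extension contains the tuple. It is closed under finite intersections. Two tuples of the same type satisfy the same first-order conditions without parameters from $V^*\setminus V$.

\section{Generic trees}\label{sec:trees}

Fix a graph $G$ on an infinite set $V$. Let $\phi\colon V^2\to\{\pm1\}$ equal $1$ exactly on its edges, and assume that $\phi$ is stable. By Fact~\ref{fact:hodges},
\[
d:=\Ldim\{\phi(\cdot,v):v\in V\}<\infty.
\]
Fix also a pair $a,b\in V^*$. In this section, a \emph{stable function} means a stable $\psi\colon V^2\to\{\pm1\}$.

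\subsection{Predicting a child from its parent}

\begin{lemma}[Prediction]\label{lem:predict}
One can assign to every stable function $\psi$ a stable function $\psi'$ so that the following hold.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\psi(g(a),b)=\psi'(g(a),a)$ for every $g\colon V\to V$.
\item Let $\Psi$ be a finite family of stable functions, let $W\subseteq V^*$ be finite, and let $\tp(x)=\tp(a)$. Then there is $y\in V^*$ with $\tp(x,y)=\tp(a,b)$ and
\[
\psi(w,y)=\psi'(w,x)\qquad\text{for all }\psi\in\Psi,\ w\in W.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $E\subseteq V^2$ and $u\in V$, let $\cH_{E,u}=\{\psi(\cdot,v):(u,v)\in E\}$. The map $u\mapsto\Ldim(\cH_{E,u})$ takes finitely many values, so it has a value $\rho(E)$ at $a$. Choose $E\in\tp(a,b)$ with $\rho(E)$ minimal. Transfer gives $\rho(E)\ge0$. Let $\theta_\psi(\cdot,u)$ satisfy \eqref{eq:soa} for $\cH_{E,u}$ whenever this class is nonempty, and let it be arbitrary otherwise. We first prove (i) and (ii) for $\theta_\psi$.

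If (i) fails for some $g$, then
\[
E'=\{(u,v)\in E:\psi(g(u),v)\ne\theta_\psi(g(u),u)\}
\]
belongs to $\tp(a,b)$. By \eqref{eq:soa} and transfer, $\rho(E')<\rho(E)$. This contradicts the choice of $E$.

For (ii), fix $D\in\tp(a,b)$ and put $m=|W|$. Call $(w_1,\dots,w_m)$ \emph{bad for $u$} if there is no $v$ with $(u,v)\in D$ and $\psi(w_i,v)=\theta_\psi(w_i,u)$ for all $i$ and all $\psi\in\Psi$. Choose $g_1,\dots,g_m\colon V\to V$ so that $(g_1(u),\dots,g_m(u))$ is bad for $u$ whenever some tuple is. By (i), the element $b$ shows that $(g_1(a),\dots,g_m(a))$ is not bad for $a$. By transfer, no tuple is bad for $a$, and hence none is bad for $x$. So there is a $y$ with $(x,y)\in D$ that satisfies the required equations on $W$. Saturation gives a single $y$ that works for all $D\in\tp(a,b)$.

It remains to arrange stability. Suppose that $\psi$ has no ladder of length $t$. Call $u$ \emph{good} if, on any $t$ points, $\theta_\psi(\cdot,u)$ agrees with some column $\psi(\cdot,v)$. Put $\psi'(\cdot,u)=\theta_\psi(\cdot,u)$ for good $u$, and $\psi'(\cdot,u)=\psi(\cdot,u)$ otherwise. A ladder of length $t$ in $\psi'$ would yield one in $\psi$, so $\psi'$ is stable. By (ii) for $\theta_\psi$, every element with the type of $a$ is good. Thus (i) and (ii) hold for $\psi'$.
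\end{proof}

Write $a_0=a$ and $a_1=b$, and let $V_s=\{x\in V^*:\tp(x)=\tp(a_s)\}$. We call $s$ a \emph{side}, and sides are always read modulo $2$. The sets $V_0$ and $V_1$ may coincide, so every element below comes with a specified side. A \emph{child} of an element $x$ on side $s$ is an element $y$ on side $s+1$ with $\tp(x,y)=\tp(a_s,a_{s+1})$. In that case $x$ is also a child of $y$.

Let $R_s\psi$ be the function $\psi'$ that Lemma~\ref{lem:predict} gives for the pair $(a_s,a_{s+1})$, and let $L_s\psi=(R_s(\psi^{\mathsf T}))^{\mathsf T}$. Both are stable. For every finite family of stable functions and every finite $W\subseteq V^*$, each $x\in V_s$ has a child $y$ such that
\begin{equation}\label{eq:generic}
\psi(w,y)=R_s\psi(w,x)\quad\text{and}\quad\psi(y,w)=L_s\psi(x,w)\qquad(w\in W)
\end{equation}
for all $\psi$ in the family. We call such a child \emph{generic over $W$}. Each argument below involves finitely many stable functions, and we take the family to contain all of them.

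\begin{lemma}\label{lem:rules}
Let $\psi,\chi$ be stable functions and let $r,s$ be sides.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $\psi=\chi$ on $V_r\times V_{s+1}$, then $R_s\psi=R_s\chi$ on $V_r\times V_s$. The transposed statement holds for $L_s$.
\item $L_rR_s\psi=R_sL_r\psi$ on $V_r\times V_s$.
\item $R_s\psi(a_s,a_s)=\psi(a_s,a_{s+1})=L_{s+1}\psi(a_{s+1},a_{s+1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $(w,x)\in V_r\times V_s$ and apply \eqref{eq:generic} to a child of $x$ that is generic over $w$.

For (b), let $(x,y)\in V_r\times V_s$. Choose $x_1,y_1,x_2,y_2,\dots$ in this order, where $x_i$ is a child of $x$ and $y_i$ is a child of $y$. Take each one generic over $x$, $y$, and all earlier choices. By \eqref{eq:generic},
\[
\psi(x_i,y_j)=
\begin{cases}
R_s\psi(x_i,y)=L_rR_s\psi(x,y)&\text{if }i\le j,\\
L_r\psi(x,y_j)=R_sL_r\psi(x,y)&\text{if }i>j.
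\end{cases}
\]
If these two values differ, then $\psi$ or $-\psi$ has arbitrarily long ladders in $V^*$, and hence in $V$. This contradicts stability.

For (c), let $y$ be a child of $a_s$ that is generic over $a_s$. Then $R_s\psi(a_s,a_s)=\psi(a_s,y)=\psi(a_s,a_{s+1})$. The second equality follows in the same way from a child of $a_{s+1}$.
\end{proof}

From now on we omit the subscripts of $L$ and $R$. Once the sides of the two arguments of a function are specified, $L$ switches the side of the first and $R$ switches the side of the second. In each case the subscript is the new side. By (a) and (b), the order of the letters in a word in $L$ and $R$ does not affect its values on the resulting sides.

\subsection{Signs depend only on distance}

Let $T$ be a finite rooted tree whose nodes are properly coloured by the two sides. Order the nodes so that parents precede children. A \emph{generic image} of $T$ is a family $(z_v)_{v\in T}$ chosen in this order as follows. The image of the root is any element of its side. Every other $z_v$ is a child of the image of the parent of $v$, generic over all earlier images. Here the family of stable functions consists of all those obtained from $\phi$ by at most $|T|$ applications of $L_0,L_1,R_0,R_1$. We do not yet claim that the $z_v$ are distinct.

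For a side $r$ and $j\ge0$, define $h_{r,j}\colon V^*\to\{\pm1\}$ by
\[
h_{r,j}=R^j\phi(\,\cdot\,,a_{r+j}),
\]
where the second argument of $\phi$ starts on side $r$. Thus $h_{r,0}=\phi(\cdot,a_r)$.

\begin{lemma}[Distance]\label{lem:distance}
Let $u,w\in T$ be at distance $\ell$, with $u$ on side $s$. In every generic image of $T$,
\[
\phi(z_u,z_w)=h_{s+\ell,\ell}(a_s).
\]
\end{lemma}

\begin{proof}
Start the arguments of $\phi$ on sides $s$ and $s+\ell$, and put
\[
c_i=L^iR^{\ell-i}\phi(a_{s+i},a_{s+i})\qquad(0\le i\le\ell).
\]
For $i<\ell$, the arguments of $\psi=L^iR^{\ell-i-1}\phi$ are on sides $s+i$ and $s+i+1$. Lemma~\ref{lem:rules}(c) for this $\psi$ gives $c_i=c_{i+1}$. Hence every $c_i$ equals $c_0=h_{s+\ell,\ell}(a_s)$.

Let $u=v_0,\dots,v_\ell=w$ be the path in $T$, and let $v_i$ be its node closest to the root. Consider any subpath of positive length that contains $v_i$. The later of its two endpoints has its parent on the subpath, and its image is generic over the image of the other endpoint. So \eqref{eq:generic} replaces this endpoint by its parent, at the cost of applying $L$ or $R$ to the function being evaluated. Starting from $\phi(z_u,z_w)$ and repeating this $\ell$ times, we obtain
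\[
\phi(z_u,z_w)=L^iR^{\ell-i}\phi(z_{v_i},z_{v_i})=c_i.\qedhere
\]
\end{proof}

\subsection{The predictions stabilize}

Call $m\in V^*$ \emph{common to $a$ and $b$} if $m=f(a)=g(b)$ for some $f,g\colon V\to V$.

\begin{lemma}[Stabilization]\label{lem:stabilize}
For each side $r$, there is a function $h_r$ such that $h_{r,j}=h_r$ for all $j\ge d$. Moreover, $h_r(m)=\phi(m,a_r)$ for every $m$ common to $a$ and $b$.
\end{lemma}

\begin{proof}
Let $\cH_0=\{\phi(\cdot,v):v\in V\}$. Let $\cH_{j+1}$ consist of all $h\in\{\pm1\}^V$ that agree, on any $d+1$ points, with some member of $\cH_j\setminus\{h\}$. We claim that
\[
\Ldim(\cH_j)\le d-j\qquad(0\le j\le d+1).
\]
Let $h\in\cH_{j+1}$, and fix at most $d$ points. Some $h'\in\cH_j\setminus\{h\}$ agrees with $h$ on them. Adding a point where $h'$ and $h$ differ, we find a second such member of $\cH_j$. Therefore, if $\cH_{j+1}$ realizes every branch of a tree of depth $e\le d$, then $\cH_j$ realizes every branch twice, and $\Ldim(\cH_j)\ge e+1$. The claim follows by induction. In particular, $\cH_{d+1}=\varnothing$.

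Write $\psi_j=R^j\phi$, starting on side $r$, and let $U_j=\{u\in V:\psi_j(\cdot,u)\in\cH_j\}$. Suppose that $h_{r,j}\ne h_{r,j+1}$ for every $j\le d$. We show by induction that $a_{r+j}$ lies in the extension of $U_j$ for all $j\le d+1$. This is clear for $j=0$. For the inductive step, take any $d+1$ points of $V^*$ and a child $y$ of $a_{r+j+1}$ that is generic over them. Then $\psi_j(\cdot,y)$ agrees with $\psi_{j+1}(\cdot,a_{r+j+1})$ on these points. Since $\tp(a_{r+j+1},y)=\tp(a_{r+j+1},a_{r+j})$, the two functions are different and $y\in U_j$. The definition of $\cH_{j+1}$ and transfer now give $a_{r+j+1}\in U_{j+1}$. As $U_{d+1}$ is empty, we have a contradiction.

Hence $h_{r,j}=h_{r,j+1}$ for some $j\le d$. This equality is a first-order property of the pair $(a_{r+j},a_{r+j+1})$, so $\psi_{j+1}(\cdot,x)=h_{r,j}$ for every child $x$ of $a_{r+j}$. Taking $x$ generic over a point $w$ gives $h_{r,j+2}(w)=\psi_{j+1}(w,x)=h_{r,j}(w)$. Thus the sequence is constant from $j$ on.

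Finally, a common element $m$ is a function of $a_{r+j+1}$ for every $j$. Lemma~\ref{lem:predict}(i) then gives $h_{r,j}(m)=h_{r,j+1}(m)$ for every $j$. So $h_r(m)=h_{r,0}(m)=\phi(m,a_r)$.
\end{proof}

\section{From generic trees to equality queries}\label{sec:main}

\subsection{A forest or a shared hypothesis}

We keep the notation of Section~\ref{sec:trees}.

\begin{proposition}\label{prop:shared}
Suppose that $G$ has no homogeneous copy of some forest $P$ and no homogeneous copy of some co-forest $Q$. Then for all $a,b\in V^*$ there are $\alpha,\beta\colon V^2\to\{\pm1\}$ such that
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item $\alpha(\cdot,a)=\beta(\cdot,b)$ on $V^*$;
\item $\beta(m,b)=\phi(m,b)$ for every $m$ common to $a$ and $b$;
\item $\alpha(a,a)=\phi(a,b)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take an even $j\ge d$, and let $\beta=R^j\phi$ and $\alpha=R^{j+1}\phi$, starting on side $1$. Then $\beta(\cdot,b)=h_1=\alpha(\cdot,a)$, so (1) and (2) follow from Lemma~\ref{lem:stabilize}.

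Call $\ell\ge1$ \emph{exceptional} if $h_{s+\ell,\ell}(a_s)\ne h_{s+\ell}(a_s)$ for some side $s$. By Lemma~\ref{lem:rules}(c), $h_{1,1}(a)=\phi(a,b)$. So if (3) fails, then $1$ is exceptional. Assume this. Every exceptional number is less than $d$. Let $\ell$ be the largest one, let $s$ be a side that witnesses it, and put $c=h_{s+\ell}(a_s)$.

Let $F$ be the disjoint union of the forests given by $P$ and $-Q$. Its two colour classes are the rows and the columns. After adding isolated nodes, we may assume that each class has at least two nodes. Extend $F$ to a tree $T$ that contains $F$ as an induced subgraph and respects its classes. Do this so that every $u\in F$ has a leaf neighbour $\bar u\notin F$. Replace each edge of $T$ by a path of length $\ell$, put the row nodes of $T$ on side $s$, and take a generic image $(z_v)$ of the resulting tree.

Let $u$ be a row node and $w$ a column node of $T$. After subdivision, their distance is an odd multiple of $\ell$, and so has the parity of $\ell$. Lemma~\ref{lem:distance} and the maximality of $\ell$ give
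\begin{equation}\label{eq:cross}
\phi(z_u,z_w)=
\begin{cases}
-c&\text{if $uw$ is an edge of $T$},\\
c&\text{otherwise}.
\end{cases}
\end{equation}
Now let $u\ne w$ lie in the same class of $T$. All nodes of this class are on one side $r$, and the distance from $u$ to $w$ is a positive even multiple of $\ell$. For the same reasons,
\begin{equation}\label{eq:same}
\phi(z_u,z_w)=h_r(a_r).
\end{equation}

We check that $z$ is injective on $F$. Let $u\ne w$ be nodes of $F$. If they lie in the same class, then $\phi(z_u,z_{\bar u})\ne\phi(z_w,z_{\bar u})$ by \eqref{eq:cross}. Otherwise, pick another node $u'\in F$ in the class of $u$. By \eqref{eq:cross}, $\phi(z_u,\cdot)$ takes different values at $z_{\bar u}$ and $z_{\bar u'}$. By \eqref{eq:same}, $\phi(z_w,\cdot)$ takes equal values there. In both cases $z_u\ne z_w$.

So $V^*$ contains a homogeneous copy of $P$ if $c=-1$, and of $Q$ if $c=1$. By transfer, so does $G$. This contradiction proves (3).
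\end{proof}

\subsection{The shared hypothesis is determined by equality queries}

\begin{theorem}\label{thm:infinite}
Let $G$ be a graph, possibly infinite, whose adjacency function is stable. If some forest and some co-forest have no homogeneous copy in $G$, then $\eq(G)<\infty$.
\end{theorem}

\begin{proof}
Suppose that $\eq(G)=\infty$, so that $V$ is infinite. For any finitely many equality sets, there are two pairs in $V^2$ that have the same memberships but different values of $\phi$. By saturation, there are $a,b,a',b'\in V^*$ such that $\phi(a,b)\ne\phi(a',b')$, while $(a,b)$ and $(a',b')$ belong to exactly the same equality sets. The sets $U\times V$ and $V\times U$ are equality sets for all $U\subseteq V$. Hence $\tp(a)=\tp(a')$ and $\tp(b)=\tp(b')$.

Proposition~\ref{prop:shared} gives $\alpha,\beta$ for $(a,b)$ and $\alpha',\beta'$ for $(a',b')$. Both
\[
\{(u,v):\alpha(\cdot,u)=\beta(\cdot,v)\}\qquad\text{and}\qquad\{(u,v):\alpha'(\cdot,u)=\beta'(\cdot,v)\}
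\]
are equality sets. By (1), each contains one of our two pairs, and so each contains both.

Fix a map $\delta$ that assigns to any two functions $V\to\{\pm1\}$ a point of $V$, at which they differ unless they are equal. Define $f,g\colon V\to V$ by
\[
f(u)=\delta\bigl(\alpha(\cdot,u),\alpha'(\cdot,u)\bigr),\qquad
g(v)=\delta\bigl(\beta(\cdot,v),\beta'(\cdot,v)\bigr).
\]
On the intersection of the two equality sets we have $f(u)=g(v)$. So $g(b)$ is common to $a$ and $b$, and $g(b')$ is common to $a'$ and $b'$. By (2),
\[
\beta(g(b),b)=\phi(g(b),b)\qquad\text{and}\qquad\beta'(g(b'),b')=\phi(g(b'),b').
\]
The second equation also holds with $b$ in place of $b'$, as they have the same type. Thus $\beta(\cdot,b)$ and $\beta'(\cdot,b)$ agree at $g(b)$. By the choice of $g$ and transfer, they are equal. It follows that $\alpha(\cdot,a)=\alpha'(\cdot,a)$. Now (3) and $\tp(a)=\tp(a')$ give
\[
\phi(a,b)=\alpha(a,a)=\alpha'(a,a)=\alpha'(a',a')=\phi(a',b'),
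\]
which is a contradiction.
\end{proof}

\subsection{Uniform bounds}

Call a pattern \emph{connected} if its $+1$ entries form a connected bipartite graph. Every forest is a submatrix of a tree, and every threshold pattern is a submatrix of a ladder. A co-forest remains a co-forest when an all-ones row and an all-ones column are added. So a pattern of any of the three kinds extends to a connected pattern of the same kind.

\begin{theorem}\label{thm:uniform}
For every forest $P$, co-forest $Q$, and threshold pattern $H$, there is a $q$ such that $\eq(G)\le q$ for every finite graph $G$ with no homogeneous copy of $P$, $Q$, or $H$.
\end{theorem}

\begin{proof}
We may enlarge the patterns and assume that they are connected. Let $G_\infty$ be the disjoint union of all finite graphs, up to isomorphism, with no homogeneous copy of any of them. A copy of a connected pattern lies in one component, so $G_\infty$ has no such copy either.

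We claim that $G_\infty$ is stable. In a ladder, the $x_i$ are distinct, the $y_i$ are distinct, and $x_i\ne y_i$. Keeping at least a third of the indices, we can make the set of $x_i$ disjoint from the set of $y_i$. By Ramsey's theorem, a sufficiently long ladder then contains a homogeneous copy of $H$. This proves the claim.

By Theorem~\ref{thm:infinite}, $q=\eq(G_\infty)$ is finite. Since $\eq$ does not increase under taking submatrices, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P',Q',H'$ be connected patterns of the three kinds, each containing both the corresponding original pattern and its transpose. Let $G_A$ be the bipartite graph of the $+1$ entries of $A$. A homogeneous copy of a connected pattern in $G_A$ has its rows in one part and its columns in the other. It therefore gives a copy of the pattern or of its transpose in $A$. Hence $G_A$ has no homogeneous copy of $P'$, $Q'$, or $H'$. Theorem~\ref{thm:uniform} bounds $\eq(G_A)$, and $\eq(A)\le\eq(G_A)$. The remaining assertions follow from \eqref{eq:chain}.
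\end{proof}

\section{The classifications}\label{sec:class}

\subsection{Forests and co-forests are necessary}

\begin{lemma}\label{lem:girth}
For every $k\ge4$ there is $c>0$ such that, for all large $N$, at least $2^{N^{1+c}}$ sign matrices of size $N\times N$ have no cycle of length at most $k$ among their $+1$ entries. These matrices and their negations have Littlestone dimension $O(1)$. One of them has sign-rank and inverse margin $N^{\Omega(1)}$.
\end{lemma}

\begin{proof}
Keep each edge of $K_{N,N}$ independently with probability $N^{-1+1/k}$. The expected number of edges is $N^{1+1/k}$, and the expected number of cycles of length at most $k$ is $O(N)$. Deleting an edge from each such cycle leaves a graph with $\Omega(N^{1+1/k})$ edges for some outcome. Its spanning subgraphs give the required matrices. They have no ladder of length three, since such a ladder contains a four-cycle. The rest follows from Fact~\ref{fact:hodges} and Fact~\ref{fact:known}(i) and~(ii).
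\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signrank}]
By Fact~\ref{fact:hodges}, a matrix $A$ avoids a ladder whose length depends only on $\Ldim(A)$. So (i) follows from Theorem~\ref{thm:main}.

For (ii), let $k\ge4$ bound the total number of rows and columns of each member of $\cF$. In the matrices of Lemma~\ref{lem:girth}, every submatrix of at most that size is a forest. If $\cF$ contains no forest, these matrices lie in $\Free(\cF)$. If $\cF$ contains no co-forest, their negations do.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
Theorem~\ref{thm:main} and \eqref{eq:chain} give (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d). Together with Fact~\ref{fact:hodges}, they also give (a)$\Rightarrow$(f). Conditions (d) and (e) are equivalent by Fact~\ref{fact:known}(iv).

Suppose that (a) fails. If $\cF$ lacks a forest or a co-forest, then (d) and (f) fail by Theorem~\ref{thm:signrank}(ii). If $\cF$ lacks a threshold pattern, then $\Free(\cF)$ contains every ladder. In that case (d) and (f) fail by Facts~\ref{fact:known}(iii) and~\ref{fact:hodges}.
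\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graphs} and Corollary~\ref{cor:implicit}]
Suppose that $\cF$ meets all nine basic classes, and pick a member of $\cF$ from each. Let $P$ be a forest that contains the patterns of the three forest members and their transposes. Every homogeneous copy of $P$ contains one of these three members as an induced subgraph. Choose $Q$ and $H$ in the same way. Theorem~\ref{thm:uniform} then bounds $\eq$ on $\mathcal G$, and its proof bounds the length of ladders. Conditions (c)--(f) follow as above.

Moreover, on an $n$-vertex graph, the maps that define an equality set may be taken to have values in $\{1,\dots,2n\}$. Label each vertex by its values under these maps, together with the Boolean function that combines the queries. These are adjacency labels of $O(\log n)$ bits.

Now suppose that $\cF$ misses a basic class. Take two vertex sets that are cliques or independent as this class prescribes. According to the kind of the class, join them by any ladder, by any matrix of Lemma~\ref{lem:girth}, or by the negation of such a matrix. Here $k\ge4$ bounds the orders of the members of $\cF$. Every induced subgraph on at most $k$ vertices lies in the missed class, so these graphs belong to $\mathcal G$. Hence (d) and (f) fail, and so do (b), (c), and (e). If $\mathcal G$ has bounded Littlestone dimension, then the missed class is not a threshold class, and Lemma~\ref{lem:girth} supplies $2^{n^{1+\Omega(1)}}$ graphs on $n$ vertices.
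\end{proof}

\subsection{A tree that does not bound sign-rank}

We combine the counting of perturbed point--line incidences, as in \cite{HHPTZ}, with an ordering argument of the kind used in \cite{HZ}.

\begin{proof}[Proof of Proposition~\ref{prop:spider}]
Let $N=2n^3$. Index the rows by lines $\lambda=(m,c)$ and the columns by points $p=(x,y)$, both ranging over $[n]\times[2n^2]$. Put $t(\lambda,p)=y-mx-c$. Consider all sign matrices $A$ with $A(\lambda,p)=\sign t(\lambda,p)$ whenever $t(\lambda,p)\ne0$. At least $n^4$ entries are unconstrained. By Fact~\ref{fact:known}(i), one of these matrices has sign-rank $\Omega(n/\log n)$. We show that all of them avoid $S$ and $-S$.

Call two $+1$ entries $(\lambda,p)$ and $(\lambda',p')$ \emph{separated} if $A(\lambda,p')=A(\lambda',p)=-1$. For such entries,
\[
0\le t(\lambda,p)+t(\lambda',p')-t(\lambda,p')-t(\lambda',p)=-(m-m')(x-x').
\]
Equality would put two distinct points on two distinct lines. Hence either $x<x'$ and $m>m'$, or $x>x'$ and $m<m'$. In the first case, say that $(\lambda,p)$ is \emph{left} of $(\lambda',p')$. This relation can be read from the two points alone, and also from the two lines alone. So two $+1$ entries that share a row or a column, and are both separated from an entry $e$, lie on the same side of $e$.

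Suppose that $A$ contains $S$. The three pendant edges of $S$ are pairwise separated. Call them $e_1,e_2,e_3$ in increasing order of their $x$-coordinates. Every edge of the path in $S$ from $e_1$ to $e_3$ is separated from $e_2$. Thus $e_1$ and $e_3$ lie on the same side of $e_2$, a contradiction. For $-S$, the same argument applies to the $-1$ entries, with the displayed inequality reversed.
\end{proof}

\end{document}
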